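# The Price of Simple Incentive Schedules for Product Marketing on Sparse Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayama, Karnik and Narahari showed that, in a mean-field model of a regular social network, a seller needs to run referral rewards and direct incentives at most twice each, on a schedule fixed in advance. We determine how much of this survives when their purchase process runs on a fixed graph.

If a referral reward costs a fraction $c$ of the price, the worst-case share of the optimal profit obtained with $m$ reward periods is exactly $1-c$, for every $m\ge1$ and every degree $k\ge3$. Leaving the program on permanently already achieves this share. The same factor separates reward schedules based on the degree distribution from a feedback rule that switches once. Both lower bounds use specially constructed regular graphs, weak external influence and a long horizon.

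Direct incentives behave differently. Suppose that they are the only program, that they do not lower the current revenue rate, and that the competitor's social influence is no stronger than the seller's. Then the worst-case share with $m$ periods is $1-1/m+O(1/m^2)$, and that of on–off–on schedules on regular networks is exactly $1/2$. Finally, for suitable parameters, no fixed number of periods is asymptotically optimal even on uniformly random regular graphs.

## 1 Introduction

A seller who relies on word of mouth can speed it up in two ways. She can give discounts to people who buy on their own, or she can reward customers who bring in their friends. Both programs also pay for sales that would have happened anyway, so their timing matters.

Dayama, Karnik and Narahari [1] gave an attractive answer to the timing question. They described purchases by a Markov chain on a bounded-degree network and replaced the chain by mean-field differential equations. For regular networks, they proved that the resulting control problem has an *on–off–on* solution: each program runs during an initial period and a final period, either of which may be empty. The schedule is open-loop and uses only degree statistics.

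These equations describe a population whose contacts are redrawn at every interaction. On a fixed sparse network, the states of neighbors remain correlated however large the population is. One might still hope that a few more periods would restore near-optimality. This paper shows that, in the worst case, extra periods do nothing for referral rewards. For direct incentives it finds the rate at which they help.

### 1.1 Related Work

Bounds on the number of switches are known in several deterministic models. Eshghi et al. obtain single-threshold policies for clustered epidemics [2], and a bound that grows with the number of agents for linear opinion dynamics [3].

Fibich and Golan [4] come closest to our setting. They derive exact optimality conditions for promotions in the stochastic Bass model, mainly with costs given by spending rates. They analyze complete networks and the line, and leave the shape of optimal promotions on general networks open.

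Mean-field equations are known to be accurate when interactions are dense [5], and to misdescribe adoption on random graphs of fixed degree [6]. Those results concern trajectories. We ask whether a class of schedules remains good when it is optimized for the true process.

Hartline, Mirrokni and Sundararajan [7] obtain a $1/4$-approximation in a submodular pricing model by giving the product to a random half of the buyers. Our one-period schedule borrows this idea. Fotakis and Siminelakis [8] study more pricing classes, and Jankowski et al. [9] show that seeding in stages saves seeds. General rounding theorems [10] approximate a control by one with finitely many switches, with constants that depend on the rates and the horizon. Our guarantees have no such dependence.

We use several standard tools: graphical constructions and duality [11], the Malthusian martingale of a branching process [12], coverage arguments for influence [13, 14], and message passing on trees [15].

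### 1.2 Our Contributions

We keep the agents, programs and costs of [1], and evaluate profit on the graph itself. The main results are as follows.

1. **Referral periods.** Fix any degree $k\ge3$, any positive social influence rate and reward effect, and any $m$. With weak external influence and a long horizon, there is a connected $k$-regular network on which the optimal profit is nearly $1$, while $m$ reward periods earn at most about $1-c$. This factor is tight (Proposition 1).

2. **Open-loop control.** In the same regime, there is an ensemble of $k$-regular networks on which every schedule fixed in advance earns at most about $1-c$. A rule that watches total sales and switches once earns nearly $1$ (Proposition 2).

3. **Direct incentive periods.** With free samples and a dominant incumbent, $m$ periods can earn as little as about $m/(m+1)$ of the optimum, and on–off–on schedules about $1/2$ (Proposition 3). Under the three conditions in the abstract, $m$ periods always earn at least $(1-\frac1{2m-1})^2$ of it, and on regular networks one initial period earns at least $1/2$ (Proposition 4).

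4. **Random networks.** For every $k\ge3$ and suitable parameters, no fixed number of periods is asymptotically optimal on a uniformly random $k$-regular graph where everyone starts as a potential buyer (Proposition 5).

These results do not contradict the proposition of [1] as a statement about differential equations. They limit what can be true of the underlying network process.

## 2 Problem Formulation

Let $G$ be a graph on $N$ agents with no isolated vertices. Each agent is a potential buyer (state $0$), a customer (state $1$) or a competitor's customer (state $-1$). The last two states are absorbing. The market is *fresh* if all agents start in state $0$.

A *schedule* consists of measurable functions $u_k,v_k:[0,T]\to\{0,1\}$ for each degree $k$. They indicate when referral rewards and direct incentives are offered. We drop the subscript on regular graphs. A program has at most $m$ *periods* if it is on during a union of at most $m$ intervals.

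We use the continuous-time form of the chain in [1]. Let $x$ be a potential buyer of degree $k$. Let $r_x$ and $\theta_x$ be the fractions of her neighbors in states $1$ and $-1$. Table 1 lists her transitions. We assume $c,c'\in[0,1]$.

| Event | Rate | Net payment to the seller |
|---|---|---|
| buys on her own | $\alpha+\epsilon_2v_k(t)$ | $1-c'v_k(t)$ |
| buys by referral | $(\beta+\epsilon_1u_k(t))\,r_x$ | $1-c\,u_k(t)$ |
| buys from the competitor | $\delta+\gamma\theta_x$ | $0$ |

*Table 1. Transitions of a potential buyer.*

The profit $J(u,v)$ is the expected net payment per agent, with initial customers counted at full price as in [1]. Its supremum over schedules is $J^*$. Rescaling time makes all rates as small as desired, so they can also be read as the probabilities of [1].

We construct all schedules on one probability space. Put $\Lambda=\max(\beta+\epsilon_1,\gamma)$. Each agent $x$ independently receives the following.

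- **Contacts.** These occur at rate $\Lambda$, each with a uniform neighbor and a uniform mark in $[0,\Lambda]$. A potential buyer copies a customer if the mark is at most $\beta+\epsilon_1u_k(t)$. She copies a competitor's customer if it is at most $\gamma$.
- **Spontaneous times.** These are exponential with rates $\alpha$ and $\delta$. At these times a potential buyer buys from the seller and the competitor, respectively.
- **A promotion time.** This is $\tau_x=\inf\{t:F_x(t)\ge U_x\}$, possibly infinite, where $U_x$ is uniform on $[0,1]$ and
$$F_x(t)=1-\exp\Big(-\epsilon_2\int_0^t v_k\Big).$$
A potential buyer buys on her own at this time. We call such a purchase *promoted*.

**Lemma 1.** *Increasing $u$, or making promotion times earlier, does not decrease any agent's state at any time.*

*Proof.* Consider the events in time order. An event at $x$ can break the order only if she is a potential buyer in both processes. In that case the lower process cannot promote her unless the upper one does too. The outcome of every other event is nondecreasing in $u$ and in the contacted neighbor's state. ∎

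**Lemma 2.** *Suppose two rooted $k$-regular graphs have isomorphic balls of radius $n$. On a fresh market, under any schedule, the laws of the time and cause of the root's purchase differ by at most $(\Lambda T)^n/n!$ in total variation.*

*Proof.* The root's history depends only on agents reached by chains of contacts running backward in time. The expected number of such chains with $n$ contacts is $(\Lambda T)^n/n!$. If there is none, the two histories can be taken to be equal. ∎

The same argument defines the process on infinite regular graphs.

## 3 Limits of Simple Schedules

### 3.1 Referral Rewards

In the first parts of the next two propositions, fix $k\ge3$, $\beta,\epsilon_1>0$, $\gamma\ge0$ and $\eta\in(0,1)$. The market is fresh and $\delta=0$, so the competitor never sells. The rate $\alpha>0$ is sufficiently small, and $0\le\epsilon_2\le\alpha$.

**Proposition 1.**

1. *For every $m$ and all sufficiently small $\alpha$, there are a horizon $T$ and arbitrarily large connected $k$-regular graphs on which $J^*\ge1-\eta$, while every schedule with at most $m$ referral periods earns at most $1-c+\eta$.*
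2. *For all graphs, parameters, initial states and schedules, $J(1,v)\ge(1-c)J(u,v)$.*

**Proposition 2.**

1. *For all sufficiently small $\alpha$, there are a horizon $T$ and a distribution on finitely many $k$-regular graphs of equal size under which every schedule has expected profit at most $1-c+\eta$. On each of these graphs, one fixed feedback rule earns at least $1-\eta$. The rule pays rewards until a prescribed fraction of the agents have bought, and then stops.*
2. *The inequality in Proposition 1(2) also holds when $u$ is chosen by feedback and $v$ is fixed in advance.*

*Proof of both propositions.* We begin with the second parts, which hold for each realization. By Lemma 1, an agent who buys under $(u,v)$ buys no later under $(1,v)$. If she now buys by referral, she pays $1-c$. If she now buys on her own, she must originally have made the same purchase, at the same price. All other payments are nonnegative.

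For the first parts, it suffices to obtain errors that are constant multiples of $\eta$. We build regular graphs on which nearly all sales occur in a short window whose position we can choose.

Start with the infinite $k$-regular tree, and call its vertices *junctions* and its edges *links*. Independently with probability $p$, replace each link $xy$ as follows: take a copy of $K_{k+1}$, delete one edge $ab$, and add the edges $xa$ and $by$. The resulting graph $\mathcal T_p$ is $k$-regular. We root it either at a junction or at an interior vertex of a link conditioned to be replaced.

Give the edges independent exponential lengths of mean $k$. Let $B(z)$ be the set of vertices within distance $z$ of the root. Let $\xi_0$ and $\xi_1$ be the distances across a plain link and a replaced link. Define $\lambda(p)>0$ by
$$(k-1)\big[(1-p)\,\mathbb E e^{-\lambda\xi_0}+p\,\mathbb E e^{-\lambda\xi_1}\big]=1.\tag{1}$$
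Since $\xi_1$ strictly dominates $\xi_0$, the function $\lambda$ is continuous and strictly decreasing on $[0,1]$. Also $\lambda(0)=(k-2)/k<1$.

**Lemma 3.** *The variable $\Xi=\sup_{z\ge0}\big|\log|B(z)|-\lambda(p)z\big|$ has expectation bounded by a constant depending only on $k$.*

*Proof.* Write $\lambda=\lambda(p)$, and let $C$ denote constants depending only on $k$. First let the root be a junction. Regard $z$ as time. Call a link *open* if exactly one of its junctions lies in $B(z)$, and reveal its type when it opens.

Give each open link the weight $\mathbb E[e^{-\lambda\sigma}\mid\text{history}]$, where $\sigma$ is its remaining crossing time. By memorylessness, this weight depends only on the link's type and on which of its vertices have been reached. It lies in $[(1+k)^{-4},1]$, because $\sigma$ is dominated by a sum of four edge lengths. Let $M(z)$ be the total weight of the open links.

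The weight of a link times $e^{-\lambda z}$ is a martingale up to its crossing time, when the weight reaches $1$. The link is then succeeded by $k-1$ new links, whose expected total weight is $1$ by (1). Hence the pure jump process $M$ has compensator $\lambda M\,dz$.

If $B$ contains $n$ junctions, there are $(k-2)n+2$ open links and $n\le|B|\le Cn$. Thus $1/C\le M/|B|\le C$. Moreover, $M$ changes only when $B$ gains a vertex, and then by at most $k$.

Let $\Delta_j$ be the relative change of $M$ when $|B|$ goes from $j$ to $j+1$. Then $|\Delta_j|\le C/j$ and $1+\Delta_j\ge1/C$, so
$$\sum_j|\log(1+\Delta_j)-\Delta_j|\le C.$$
The process $Q(z)=\sum_{j<|B(z)|}\Delta_j-\lambda z$ is a martingale with quadratic variation at most $\sum_j\Delta_j^2\le C$. Since $\Xi\le C+\sup|Q|$, Doob's inequality gives the claim. This argument allows arbitrary types for the links at the root.

For an interior root, let $d$ be its distance to a junction $o$ of its link, so that $\mathbb Ed\le4k$. The inclusions $B_o(z-d)\subseteq B(z)\subseteq B_o(z+d)$ and the bound $|B(z)|\ge1$ give $\Xi\le\Xi_o+d$. ∎

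Put $\bar\beta=\beta+\epsilon_1$. Define the *clock* of a schedule and the *peak* of $\mathcal T_p$ by
$$Z(t)=\int_0^t(\beta+\epsilon_1u),\qquad z_p=\frac{\log(1/\alpha)}{\lambda(p)}.$$

**Lemma 4.** *There is $R=R(k,\beta,\epsilon_1,\eta)$ with the following property. For every $p$, $T$ and $\alpha\in(0,1)$, there is a finite $k$-regular graph, with all components as large as desired, on which under every schedule a uniformly chosen agent is a customer at time $t$*

- *with probability at most $\eta^2$ if $Z(t)\le z_p-R$, and*
- *with probability at least $1-\eta^2$ if $Z(t)\ge z_p+R$.*

*Proof.* First work on $\mathcal T_p$. Consider the agents from whom a purchase made by time $s$ would reach the root by time $t$. As $s$ decreases, this set grows across each boundary edge at rate $\dot Z(s)/k$. As a process, it therefore has the law of $B(Z(t)-Z(s))$. The root is still a potential buyer at time $t$ with probability $\mathbb Ee^{-X}$, where
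$$X=\int_0^t(\alpha+\epsilon_2v(s))\,\big|B(Z(t)-Z(s))\big|\,ds.$$
Using $\beta\le\dot Z\le\bar\beta$ and $\epsilon_2\le\alpha$, we get
$$\frac{e^{-\Xi}}{\bar\beta\lambda}\big(e^{\lambda(Z(t)-z_p)}-1\big)\le X\le\frac{2e^{\Xi}}{\beta\lambda}\,e^{\lambda(Z(t)-z_p)}.$$
Here $\lambda=\lambda(p)\in[\lambda(1),1]$. Lemma 3 and Markov's inequality give an $R$, independent of $p$, $\alpha$, $T$ and the schedule, for which both assertions hold with error $\eta^2/2$.

Finite $k$-regular graphs of arbitrarily large girth exist [16]. Replace their edges independently as above. By Chebyshev's inequality, the empirical distribution of balls of any fixed radius converges in probability to a mixture of our rooted versions of $\mathcal T_p$. By Lemma 2, some realization of sufficiently large base girth works for all schedules. ∎

*Placing the windows.* Let finitely many numbers $D_j>0$, independent of $\alpha$, be given. Define $T$ by
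$$\bar\beta T=z_0+\max_jD_j.$$
As $\alpha\to0$, we have $\alpha T\to0$, while $z_0$ and the length of the interval $\{z_p:0\le p\le1\}$ tend to infinity. For small $\alpha$, therefore, $2\alpha T\le\eta$, $z_0>R$, and each $\bar\beta T-D_j$ is the peak for some $p$. Let $G_j$ be the corresponding graph from Lemma 4. Its *window* is
$$I_j=[\bar\beta T-D_j-R,\ \bar\beta T-D_j+R].$$
Taking disjoint copies, we may give all the $G_j$ the same size.

For any schedule, let $S=Z(\{t:u(t)=0\})$ be the set of clock values at which rewards are off. With $\chi=\epsilon_1/\beta$ and $|S|$ denoting Lebesgue measure,
$$S\subseteq[0,Z(T)],\qquad Z(T)=\bar\beta T-\chi|S|.\tag{2}$$
In particular,
$$S\cap I_j\ne\emptyset\quad\Longrightarrow\quad\chi|S|\le D_j+R.\tag{3}$$

An agent of $G_j$ can pay more than $1-c$ in only three ways. She may buy outside the window, which has probability at most $2\eta$. She may buy on her own, which has probability at most $2\alpha T\le\eta$. Or she may buy by an unrewarded referral inside the window. Her referral rate per unit of clock is at most $1$, so
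$$J_{G_j}(u,v)\le1-c+3\eta+\min(1,|S\cap I_j|).\tag{4}$$

*Proposition 1(1).* Take an integer $L\ge(m+1)/\eta$, and choose $D_1,\dots,D_L$ with
$$D_1=(2\chi L+1)R,\qquad D_{j+1}>D_j+2R+(D_j+R)/\chi.$$
Let $G$ be the disjoint union of $G_1,\dots,G_L$.

Set $v=0$ and turn rewards off exactly when the clock is in a window. Then $|S|\le2RL$, so by (2) the clock passes through every window. By Lemma 4, the profit is at least $1-2\eta$.

Now let $u$ have at most $m$ periods, so that $S$ is a union of at most $m+1$ intervals. An interval meeting both $I_j$ and $I_{j'}$, with $j'>j$, has length at least $D_{j+1}-D_j-2R$. This contradicts (3). Hence $S$ meets at most $m+1$ windows, and (4) bounds the profit by $1-c+4\eta$.

To make $G$ connected, delete from its $i$th component an edge $a_ib_i$ lying on a cycle, and add the edges $b_ia_{i+1}$ cyclically. The graph stays $k$-regular. If the components are large enough, Lemma 2 shows that no schedule's profit changes by more than $\eta$.

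*Proposition 2(1).* Take $D_j=2Rj$ for $\lceil1+\chi\rceil\le j\le L$. Choose $G_j$ with probability $\pi_j=1/(jH_L)$, where $H_L$ is the sum of $1/j$ over this range.

If $S$ meets $I_j$, then (3) gives $\chi|S|\le3Rj$. The windows have disjoint interiors, so for $|S|>0$,
$$\sum_j\pi_j|S\cap I_j|\le\frac{3R}{\chi|S|H_L}\sum_j|S\cap I_j|\le\frac{3R}{\chi H_L}.$$
For $|S|=0$ the sum is zero. Take $L$ so large that $3R/(\chi H_L)\le\eta$. By (4), every schedule has expected profit at most $1-c+4\eta$.

The feedback rule uses $v=0$ and stops rewards once at least $\eta N$ agents have bought. On $G_j$, let $t_j$ be the time at which the always-on clock reaches $I_j$. By Lemma 4 and Markov's inequality, the rule stops by time $t_j$ with probability at most $\eta$.

Otherwise its realized schedule dominates $\mathbf 1_{[0,t_j]}$. After $t_j$, the clock of the latter schedule advances by $(D_j+R)/(1+\chi)\ge2R$, so it passes through $I_j$. By Lemmas 1 and 4, the rule's expected sales per agent are at least $1-2\eta$. Its rewards cost at most $\eta+1/N$ per agent, and we may take $N\ge1/\eta$. This completes both proofs. ∎

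The reason for these bounds is simple. Rewards are cheap while a community has few customers, and expensive while most of it is buying. The seller should therefore pause at each peak. Degrees do not reveal where the peaks are, and the deadline leaves no time for one long pause that covers several of them.

### 3.2 Direct Incentives

For direct incentives, the loss comes from giving the product to two neighbors when one would have persuaded the other.

**Proposition 3.** *Fix $k,m\ge1$, $\beta>0$, $\epsilon_1\ge0$ and $\eta>0$. Let $\alpha=\gamma=\delta=0$ and $c'=1$. Let each agent independently start as a potential buyer with probability $\mu$, and as a competitor's customer otherwise. There are $\mu$, $T$, $\epsilon_2$ and a schedule $v^\circ$ such that, on every $k$-regular graph, $J(0,v^\circ)>0$ and:*

1. *if $v$ has at most $m$ periods, then $J(u,v)\le\big(\frac m{m+1}+\eta\big)J(0,v^\circ)$ for every $u$;*
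2. *if $v$ is on–off–on, then $J(u,v)\le\big(\frac12+\eta\big)J(0,v^\circ)$ for every $u$.*

*Proof.* Only referrals bring in money. Each brings at most $1$, with equality when $u=0$. Call an edge *live* if both ends start as potential buyers. Referrals use only live edges, each at most once. Given that an edge is live, with probability at least $1-2k\mu$ it is *isolated*, meaning that it touches no other live edge.

Consider an isolated live edge. Let $E$ be the event that, after the first promotion, the other agent has a contact before both her own promotion time and the end of that period. Competing exponential clocks give $\mathbb P(E)\le\Lambda/(\Lambda+\epsilon_2)$.

Let $p_1,\dots,p_m$ be the probabilities that a promotion time falls in each period, and let $p_0$ be the probability that it is infinite. Outside $E$, a referral requires the two promotion times to fall in different ones of these $m+1$ categories. This has probability
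$$1-\sum_{j=0}^mp_j^2\le\frac m{m+1}.$$
For an on–off–on schedule, the final period lasts until $T$. Outside $E$, a referral then requires exactly one promotion time in the initial period. This has probability at most $1/2$.

Let $v^\circ$ have $n$ periods, starting at the times $(j-1)T/n$ and each of probability $1/(n+1)$. Each lasts at most $(\log2)/\epsilon_2$, which is at most $T/(2n)$ for large $\epsilon_2$. An isolated live edge then yields a referral with probability at least
$$\frac n{n+1}\big(1-e^{-\beta T/(2nk)}\big).$$
Choose $n$, then $T$, then $\epsilon_2$ large, and choose $\mu$ small. Summing over the edges proves both claims. ∎

We next show that this example is asymptotically the worst one. For $\epsilon_2>0$, put
$$\kappa=c'(1+\alpha/\epsilon_2).$$
The condition $\kappa\le1$ is equivalent to $(1-c')(\alpha+\epsilon_2)\ge\alpha$. It says that offering the incentive does not lower the current revenue rate. Proposition 3 has $\kappa=1$.

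**Proposition 4.** *Let $u=0$ and $\kappa\le1$. For every graph, initial state, schedule $v$ and $m\ge2$, the following hold.*

1. *Some $\tilde v$ with at most $m$ periods per degree class satisfies $J(0,\tilde v)\ge J(0,v)-\frac{\kappa}{2m-2}$.*
2. *If $\gamma\le\beta$, some such $\tilde v$ satisfies $J(0,\tilde v)\ge\big(1-\frac1{2m-1}\big)^2J(0,v)$.*
3. *If $\gamma\le\beta$ and the graph is regular, the single period $[0,\min(T,(\log2)/\epsilon_2)]$ earns at least $\frac12J(0,v)$.*

*Proof.* Let $\Sigma_x$ be the probability that $x$ is a customer at time $T$. Let $\Upsilon_x$ be the probability that she is a customer whose purchase was not promoted. Discounted and promoted purchases occur at rates in the ratio $(\alpha+\epsilon_2):\epsilon_2$. Her expected discount is therefore $\kappa(\Sigma_x-\Upsilon_x)$, and
$$J(0,v)=\frac1N\sum_x\big[(1-\kappa)\Sigma_x+\kappa\Upsilon_x\big].\tag{5}$$
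Let $Y_x\in[0,\infty]$ be the time at which $x$ becomes a customer when her own promotion is deleted. It is independent of $\tau_x$, and the deletion changes nothing before $\tau_x$. Hence
$$\Upsilon_x=\mathbb P\big(Y_x\le\min(\tau_x,T)\big)=\mathbb E\big[(1-F_x(Y_x));\,Y_x\le T\big].\tag{6}$$

**Lemma 5.** *Let $\gamma\le\beta$, and let $x$ be a customer at time $t$. Trace her purchase back through referrals to its origin $x_0$. Then $x$ is still a customer at time $t$ if all promotions except that of $x_0$ are deleted. If $x_0$ did not make a promoted purchase, her promotion may be deleted too.*

*Proof.* Call the process with no promotions the *baseline*. We claim that any agent who has decided in the baseline has also decided in the original process. Use induction over events. A spontaneous time forces a decision in both. A contacted customer in the baseline is also a customer in the original process, by Lemma 1. If the baseline agent copies a competitor's customer, that neighbor has decided in the original process. The mark is at most $\gamma\le\beta$, so it suffices to copy either decision. This proves the claim.

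Each agent in the referral chain from $x_0$ to $x$, other than an initial customer, was undecided just before her purchase. She was therefore undecided at that time in the baseline. By Lemma 1, she is not a competitor's customer at that time after the deletions. Induction along the chain shows that she is a customer by her original purchase time. ∎

Assume for the moment that $\gamma\le\beta$, and condition on everything except the $U_y$. By Lemmas 1 and 5, the event that $x$ is a customer at time $t$ is either certain or, up to a null set, of the form $\bigcup_y\{\tau_y\le s_y\}$. The deadlines $s_y\in[0,T]$ do not depend on the schedule. In the second case its probability is
$$1-\prod_y\big(1-F_y(s_y)\big).\tag{7}$$
The event $\{Y_x\le t\}$ has the same form with $y=x$ omitted.

The function $\rho\mapsto1-\prod_y(1-\rho q_y)$ is concave on $[0,1]$ when all $q_y\in[0,1]$. So if a second schedule satisfies $\tilde F_y\ge\rho F_y$ for all $y$, then
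$$\tilde\Sigma_x\ge\rho\Sigma_x,\qquad\mathbb P(\tilde Y_x\le t)\ge\rho\,\mathbb P(Y_x\le t)\quad(t\le T).\tag{8}$$
For $\rho=1$, Lemma 1 gives (8) without any condition on $\gamma$.

*Parts 1 and 2.* Fix $\rho\in(0,1]$, put $h=\rho/(m-1)$, and draw $\omega$ uniformly from $[0,h)$. For each degree class, let $\Psi(t)$ be $\rho F(t)$ rounded up to the grid
$$\omega,\ \omega+h,\ \dots,\ \omega+(m-1)h.$$
Then $\Psi$ is nondecreasing, takes at most $m$ values, and satisfies $\mathbb E_\omega\Psi=\rho F+h/2$.

On each interval where $\Psi$ is constant, run the program until $\tilde F$ reaches $\Psi$ or the interval ends. This uses at most $m$ periods and gives $\tilde F\le\Psi$. It also gives $\tilde F\ge\rho F$. Indeed, wherever $\tilde F<\rho F$ the program is on, and
$$\dot{\tilde F}=\epsilon_2(1-\tilde F)\ge\epsilon_2(1-F)\ge\rho\dot F.$$

Condition on $\tilde\tau_x$ and apply (6) and (8). This gives $\tilde\Upsilon_x\ge\rho\,\mathbb E[(1-\tilde F_x(Y_x));\,Y_x\le T]$. Averaging over $\omega$,
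$$\mathbb E_\omega\tilde\Upsilon_x\ge\rho\,\mathbb E\big[(1-h/2-\rho F_x(Y_x));\,Y_x\le T\big].$$
For $\rho=1$, the right side is at least $\Upsilon_x-1/(2m-2)$. For $\rho=1-1/(2m-1)$, we have $1-h/2=\rho$, and the right side equals $\rho^2\Upsilon_x$. By (5) and (8), some value of $\omega$ gives each of the two claims.

*Part 3.* All agents now share one $F$. The stated schedule satisfies $\min(F,\frac12)\le\tilde F\le\frac12$. By (8), $\tilde\Sigma_x\ge\Sigma_x/2$.

To compare the $\Upsilon_x$, condition as in (7), with $t=T$. If $x$ is a customer in the baseline, then conditionally $\tilde\Upsilon_x\ge1/2$. Otherwise put $q_y=F(s_y)$ and
$$f(a)=1-\prod_{y\ne x}\big(1-\min(q_y,a)\big).$$
This function is concave on $[0,1]$, since a product of nonnegative, nonincreasing convex functions is convex.

By Lemma 5, an unpromoted purchase by $x$ requires some $y\ne x$ with $U_y\le\min(q_y,U_x)$. Thus, conditionally,
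$$\Upsilon_x\le\int_0^1f\le f(1/2).$$
On the other hand, (6) and (7) give $\tilde\Upsilon_x\ge\frac12f(1/2)$. Remove the conditioning and apply (5). ∎

### 3.3 Uniformly Random Regular Networks

The examples so far use either a designed graph or an incumbent. Exact optimality fails without either of them.

**Proposition 5.** *Let $k\ge3$, $\alpha=\gamma=\epsilon_1=0$, $c'=1$ and $0<\delta<\beta/k$, and let the market be fresh. Take $T$ sufficiently large, and then $\epsilon_2$ sufficiently large. For every $m$ there is $\eta_m>0$ such that, with probability tending to $1$ as $N\to\infty$, on a uniformly random $k$-regular graph every schedule with at most $m$ direct incentive periods earns at most $J^*-\eta_m$.*

*Proof.* Rewards have no effect on purchases, so take $u=0$. A random regular graph has a bounded expected number of cycles of each fixed length [17]. By Lemma 2, its profit converges in probability, uniformly in $v$, to the profit $J_\infty(v)$ on the $k$-regular tree. Among schedules with at most $m$ periods, $J_\infty$ attains its maximum, since it is continuous in the endpoints. It therefore suffices to show that no schedule with finitely many periods maximizes $J_\infty$.

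*Dynamics.* Put $b=\beta/k$ and $g(t)=\exp(-\delta t-\epsilon_2\int_0^tv)$. Hold the root in state $0$, so that its branches evolve independently, and fix a neighbor $y$. Let $\phi(t)$ be the probability that no contact with $y$ up to time $t$ would have converted the root. Let $s$ and $q$ be the probabilities that $y$ is in states $0$ and $-1$. Then $w=\phi-s-q$ is the probability that $y$ is a customer and no such contact has occurred. Independence of the branches at $y$ gives
$$s=g\phi^{k-1},\qquad\dot\phi=-bw,\qquad\dot q=\delta s,\qquad\phi(0)=1,\quad q(0)=0.$$
The root buys by referral with density $kg\phi^{k-1}bw$, so $J_\infty=\beta\int_0^Tsw$. Differentiation gives
$$\dot s=-\Big(\delta+\epsilon_2v+\frac{(k-1)bw}{\phi}\Big)s,\qquad\dot w=-bw+\Big(\epsilon_2v+\frac{(k-1)bw}{\phi}\Big)s.\tag{9}$$

Let $T\ge2$ and $\epsilon_2\ge1$, and consider the single period $[0,(\log2)/\epsilon_2]$. It gives $s\ge a:=\frac12e^{-2(\delta+\beta)}$ on $[0,2]$, and $w\ge ae^{-2b}\log2$ on $[1,2]$. Hence $\sup J_\infty\ge J_0$ for some $J_0>0$ independent of $T$ and $\epsilon_2$.

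Suppose that a maximizer $v$ has finitely many periods. Let $t_0$ be the end of the period that starts at $0$, with $t_0=0$ if there is none. By (9),
$$J_0\le\beta\int_0^Ts\le\frac\beta{\epsilon_2}+\frac{\beta s(t_0)}\delta.$$
Put $s_0=\delta J_0/(2\beta)$. Since $s(t_0)\le e^{-\epsilon_2t_0}$, for large $\epsilon_2$ we obtain
$$s(t_0)\ge s_0,\qquad t_0\le1,\qquad\phi(T)\ge q(T)\ge s_0.\tag{10}$$

*Optimality conditions.* Regard $H=\beta sw-bp_1w+\delta p_2s$ as a function of $(\phi,q,g)$. Define the co-states by $\dot p_1=-\partial_\phi H$ and $\dot p_2=-\partial_qH$, with $p_1(T)=p_2(T)=0$. Then $g\,\partial_gH=s\Gamma$, where
$$\Gamma=\beta(w-s)+bp_1+\delta p_2.$$
The co-state equations are linear, with coefficients bounded independently of $\epsilon_2$ and $v$. So $\Gamma+2\beta s=\beta(\phi-q)+bp_1+\delta p_2$ is Lipschitz with a constant $C=C(k,\beta,\delta,T)$.

Turning the program on for a short time $\sigma$ at $t$ multiplies later values of $g$ by $e^{-\epsilon_2\sigma}$. This changes the profit by $\epsilon_2\sigma\psi(t)+o(\sigma)$, where
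$$\psi(t)=-\int_t^Ts\Gamma.$$
Turning it off has the opposite effect. Hence $\psi\ge0$ during the periods and $\psi\le0$ outside them.

*There is no period after $t_0$.* Suppose that $[t_1,t_2]$ is the first such period. Then $\psi(t_1)=\psi(t_2)=0$, also when $t_2=T$, and $\Gamma(t_1)\ge0$. By (9) and (10), $s(t_1)\ge s_1:=s_0e^{-(\delta+\beta)T}$.

Take $\epsilon_2\ge\delta+\beta$, and write $z=\epsilon_2(t-t_1)$. During the period,
$$e^{-2z}\le\frac{s(t)}{s(t_1)}\le e^{-z},\qquad\Gamma(t)\ge2\beta s_1(1-e^{-z})-\frac{Cz}{\epsilon_2}.$$
With $A=\epsilon_2(t_2-t_1)$, it follows that
$$0=\frac{\epsilon_2}{s(t_1)}\int_{t_1}^{t_2}s\Gamma\ \ge\ 2\beta s_1\int_0^Ae^{-2z}(1-e^{-z})\,dz-\frac C{\epsilon_2}\int_0^Aze^{-z}\,dz.$$
The ratio of the first integral on the right to the second is positive and continuous in $A$. Its limits at $0$ and $\infty$ are $1$ and $1/6$, so it is bounded away from zero. For large $\epsilon_2$ the right side is therefore positive, a contradiction.

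*One initial period is not optimal either.* We are left with $v=\mathbf 1_{[0,t_0]}$, where $t_0>0$ because the profit is positive. Since $\psi\le0$ near $T$, we have $\Gamma(T)\ge0$, that is, $w(T)\ge s(T)$. On $[t_0,T]$, equation (9) gives
$$\frac d{dt}\log\frac ws=-(b-\delta)+(k-1)b\,\frac{s+w}\phi.$$
Here $s/\phi\le e^{-\delta t}$ and $bw/\phi=-\dot\phi/\phi$. Integrating and using (10),
$$\log\frac{w(T)}{s(T)}\le k\log\frac1{s_0}+\frac\beta\delta-(b-\delta)(T-1).$$
This is negative for large $T$, which is again a contradiction. ∎

Intuitively, the competitor's sales cut off small groups of potential buyers from the first wave of referrals. As in Proposition 3, the seller does best to offer them samples gradually.

## 4 Numerical Values

Table 2 evaluates the bounds for regular networks. The last two rows assume $u=0$, $\kappa\le1$ and $\gamma\le\beta$. The mean-field model predicts a share of $1$ for every $m\ge2$.

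| Periods $m$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Referral rewards, exact | $1-c$ | $1-c$ | $1-c$ | $1-c$ | $1-c$ | $1-c$ |
| Direct incentives, at least | 0.500 | 0.500 | 0.640 | 0.790 | 0.897 | 0.949 |
| Direct incentives, at most | 0.500 | 0.667 | 0.750 | 0.834 | 0.910 | 0.953 |

*Table 2. Worst-case share of the optimal profit, rounded outward.*

The base scenario of [1] has $\kappa=0.78$ and $\gamma=\beta$, so Proposition 4 covers its direct incentive program when run alone. Its referral parameters are $\beta=0.1$, $\epsilon_1=0.05$ and $c=0.25$. With these values, Propositions 1 and 2 give losses approaching 25%. They require $\delta=0$, much smaller $\alpha$ and $\epsilon_2$, and a longer horizon than that scenario, so they do not estimate the loss in the scenario itself.

## 5 Conclusion

The two programs have the same optimal structure in the mean-field model, but they differ on fixed sparse networks. For referral rewards, neither a bounded number of periods nor a schedule based on degrees improves on the always-on guarantee of $1-c$ in the worst case. For direct incentives alone, with $\kappa\le1$ and $\gamma\le\beta$, the worst-case loss with $m$ periods is $(1+o(1))/m$.

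Two questions remain open: (i) the exact share for direct incentives at each $m\ge2$, and (ii) whether a comparable multiplicative guarantee holds when $\gamma>\beta$ or when referral rewards run at the same time.
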